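\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Multirate extended methods for least squares]{On multirate stochastic extended iterative methods for solving least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic extended iterative methods find the minimum norm least-squares solution of any $m\times n$ system with $O(m+n)$ memory, but their work grows with the sum of the squared singular values. We construct an extended method that samples rows and columns simultaneously and visits small submatrices more often than large ones. If the nonzero singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_r$, it needs
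$\tO(\nnz(A)+m+n+\max_k k^2\sigma_k/\sigma_r)$
operations and $\tO(m+n)$ memory. A dense system with $\sigma_k/\sigma_n=O((n/k)^2)$ is therefore solved, up to logarithmic factors, in the time needed to read it and the space needed to hold its solution. The best previous bound, based on recursive preconditioning, approaches this exponent from below and uses quadratic memory. The method also exploits sparsity and extends to kernel systems. It has no nested solves across its levels, and its convergence follows from one energy identity.
\end{abstract}

\maketitle

\section{Introduction}

In tomography, integral equations and kernel regression, one can often read or recompute the entries of a matrix but cannot store a factorization or a dense preconditioner. We study the system
\begin{equation}\label{LS}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
in this situation. Nothing is assumed about its shape, rank or consistency, and the goal is the minimum norm least-squares solution $A^\dagger b$. Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $A$.

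The randomized Kaczmarz method \cite{SV} treats consistent systems, and the randomized extended Kaczmarz (REK) method \cite{ZF} removes the consistency requirement with an auxiliary vector $z\in\R^m$. Zeng, Han, Su and Xie \cite{ZHSX} derived a general family of extended methods by sketching the augmented system
\begin{equation}\label{aug}
Ax=b-z,\qquad A^\top z=0
\end{equation}
with a block diagonal matrix $\operatorname{diag}(S,T)$, and equipped it with adaptive step-sizes and momentum. These methods keep only a few vectors. For dense matrices, however, the guaranteed work is of order $(m+n)\|A\|_F^2/\sigma_r^2$, with or without the momentum. Much smaller bounds are known for solvers that store sketches of $A$ as preconditioners \cite{DMY,DS}. It is natural to ask whether that speed really requires the extra memory.

We show that it does not. In \cite{ZHSX} the sketches $S$ and $T$ act in alternate half-steps, so every step touches whole rows or whole columns. We apply $\operatorname{diag}(S,T)$ on both sides of the augmented matrix, so that a step touches only the submatrix $S^\top AT$. A submatrix of order about $k$ is enough to control the $k$ largest singular values, and it must be visited about $\sigma_k/\sigma_r$ times per pass over $A$. Running all sizes together, each on its own clock, leads to the cost $\max_k k^2\sigma_k/\sigma_r$.

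\subsection{Our contributions}

\begin{itemize}
\item[1.] We introduce a multirate extended iteration on a nested family of sampled submatrices. Under a spectral condition on consecutive samples, it converges linearly with a universal factor per epoch (Theorem \ref{thm:conv}). The losses incurred on different levels add up, whereas in a recursive solver they multiply.

\item[2.] We show how the iteration can select its own samples. If each row of $A$ has at most $s$ nonzero entries, then for every $1\le q\le s$ the resulting method computes $A^\dagger b$ with
\[
\tO\Big(\nnz(A)+(m+n)q+q^\omega+\max_{k>q}\,k\min\{k,s\}\frac{\sigma_k}{\sigma_r}\Big)
\]
operations and $\tO(m+n+q^2)$ memory (Theorem \ref{thm:main}). This improves polynomially on the known bounds for methods with linear memory. For dense square systems it also attains the endpoint of the range of bounds proved by Derezi\'nski and Sidford \cite{DS} without any memory restriction.

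\item[3.] For a positive semidefinite $M$ with eigenvalues $\lambda_k$, we solve $(M+\lambda I)x=b$ within the same bounds, with $\sqrt{\lambda_k/\lambda}$ in place of $\sigma_k/\sigma_r$ and using only entries of $M$ (Theorem \ref{thm:psd}).
\end{itemize}

\subsection{Related work}

\subsubsection{Kaczmarz-type methods}
Block variants of REK were studied in \cite{DSS,ZHSX}. Nesterov-type acceleration replaces the squared Frobenius norm by quantities such as $\sum_i\|A_{i,:}\|_2$ or $\sqrt n\|A\|_F$ \cite{LeeS,LW,AQRY,Aga}. Xie, Qi and Han \cite{XQH} recently gave an accelerated method for inconsistent and rank-deficient systems that reads only rows and uses $O(m+n)$ memory. Block projections remove the influence of a limited number of large singular values \cite{DLNR,DNRY}. Sampling submatrices of a saddle point problem appears in \cite{XYLC}, with a single block structure and a single clock.

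\subsubsection{Recursive preconditioning}
The closest result to ours is due to Derezi\'nski and Sidford \cite{DS}, who build on \cite{DMY}. For $A$ of full column rank, put
\[
\bar\kappa_{q,p}=\frac1{\sigma_n}\Big(\frac1{n-q}\sum_{k>q}\sigma_k^p\Big)^{1/p}.
\]
For every fixed $p>1/2$ they solve least squares in $\tO(\nnz(A)+n^2\bar\kappa_{q,p}+q^\omega)$ operations, and they prove an analogous result for positive definite systems. Their solver is a chain of stored, increasingly regularized sketches, each preconditioned by the next. We share with it the idea of shrinking both dimensions as the regularization grows, but the iteration and its analysis are different.

Our sampling procedure combines known tools. These are ridge leverage scores \cite{CMM}, repeated halving \cite{CLM,Kou}, continuation in the regularization parameter \cite{KLM}, and stochastic estimation of a diagonal \cite{BKS}.

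\subsubsection{Momentum and multirate integration}
Sums of heavy ball buffers with different momentum parameters were proposed in \cite{LSZG}. Telescoping over samples of different sizes underlies multilevel Monte Carlo \cite{Gil} and nested variance reduction \cite{ZXG}. Giving each component its own time step is classical for differential equations \cite{TBM,Logg}. Our stability proof is a passivity argument followed by a homotopy, as in robust control \cite{MR}. The new point is that a spectral approximation between consecutive samples makes such a multirate scheme stable for every matrix.

\subsection{Notations}
Put $d=m+n$. We write $\nnz(A)$ for the number of nonzero entries, $\|A\|_*$ for the nuclear norm, and $\preceq$ for the semidefinite order. The number $\omega\in(2,3]$ is any exponent such that matrices of order $k$ can be multiplied and inverted in $O(k^\omega)$ operations and $O(k^2)$ memory. The letter $C$ denotes absolute constants that may change from line to line.

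Arithmetic is exact, and memory is the number of real numbers stored besides the read-only input. We assume that an entry of $A$ can be looked up in unit or logarithmic time, and that the nonzero entries of a row or column can be listed in time proportional to their number. The notation $\tO$ hides fixed powers of $\log(d\|A\|_F/(\gamma\varepsilon))$, where $\varepsilon$ is the accuracy and $\gamma$ is the shift introduced below.

\subsection{Organization}
Section \ref{s2} gives the multilevel reformulation. Section \ref{s3} presents the multirate iteration, and Section \ref{s4} adds the adaptive choice of samples. Section \ref{s5} compares the bounds with earlier ones, and Section \ref{s6} concludes. The three theorems are proved in the appendix.

\section{Multilevel reformulation of the least-squares problem}\label{s2}

For a shift $\gamma>0$, we use the following regularized form of \eqref{aug}:
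\begin{equation}\label{shift}
(\gamma I+K)u=c,\qquad K=\begin{bmatrix}0&A\\-A^\top&0\end{bmatrix},\qquad u=\begin{bmatrix}z\\y\end{bmatrix}\in\R^d .
\end{equation}
Since $K$ is skew-symmetric, $\|(\gamma I+K)^{-1}\|_2\le1/\gamma$. For $c=(0,A^\top(b-Ax)/\gamma)$ the solution has
\begin{equation}\label{prox}
y=(A^\top A+\gamma^2I)^{-1}A^\top(b-Ax).
\end{equation}
If $\gamma\le\sigma_r$ and $x\in\operatorname{Range}(A^\top)$, the update $x\mapsto x+y$ at least halves the distance to $A^\dagger b$. It therefore suffices to solve \eqref{shift} accurately.

\begin{definition}
A \emph{hierarchy} is a sequence of diagonal matrices $W_l=\operatorname{diag}(w_{l,1},\dots,w_{l,d})$, $0\le l\le L$, with $W_0=I$ and $w_{l+1,i}\in\{0,w_{l,i},2w_{l,i}\}$. We set
\[
\I_l=\{i:w_{l,i}>0\},\qquad K_l=K_{\I_l,\I_l},\qquad \Delta_l=W_l-W_{l+1},\qquad \Wb_l=\max_{j\le l}W_j,
\]
where the maximum is entrywise, and
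\[
G_l=K^\top K+4^l\gamma^2\,\Wb_l^{-1}.
\]
\end{definition}

In the language of \cite{ZHSX}, $W_l=\operatorname{diag}(S_lS_l^\top,T_lT_l^\top)$ for a row sampling matrix $S_l$ and a column sampling matrix $T_l$. The matrix $K_l$ involves only the entries of $A$ that lie in both a sampled row and a sampled column. The sets $\I_l$ are nested, and
\begin{equation}\label{tele}
I=\sum_{l<L}\Delta_l+W_L,\qquad |\Delta_l|\le W_l\le 2^lI,\qquad I\le\Wb_l\le\Wb_{l+1}\le2\Wb_l .
\end{equation}

\begin{assumption}\label{ass}
For some integer $N\ge L+1$ and $\delta=c_0N^{-9}$, where $c_0\in(0,1)$ is a sufficiently small absolute constant,
\begin{equation}\label{adm}
-\delta G_l\preceq K^\top\Delta_lK\preceq\delta G_l\qquad(0\le l<L).
\end{equation}
\end{assumption}

Thus consecutive samples have to agree only up to a regularization of size $2^l\gamma$. The condition is unchanged when $K$ is replaced by $-K$.

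\begin{lemma}\label{lem:upper}
If \eqref{adm} holds on all levels below $l$, then $K^\top W_lK\preceq K^\top K+\delta NG_l\preceq2G_l$.
\end{lemma}

\begin{proof}
By \eqref{tele}, $G_j\preceq G_l$ for $j\le l$. Now use $W_l=I-\sum_{j<l}\Delta_j$.
\end{proof}

\section{The multirate extended iterative method}\label{s3}

A \emph{signal} is a sequence of scalars or vectors indexed by $t\in\mathbb Z$. The signals generated by the algorithm vanish for $t<0$. Put
\[
H=2^L,\qquad h_l=2^{L-l},\qquad \beta_l=1-1/h_l,\qquad g=\sum_{l=0}^Lh_l=2H-1 .
\]
A \emph{block of level $l$} is a set $\{kh_l,\dots,(k+1)h_l-1\}$ with $k\in\mathbb Z$. An \emph{epoch} is a block of level $0$, and it contains $2^l$ blocks of level $l$.

Let $Y$ be the sum of $L+1$ heavy ball buffers:
\[
(Yv)(t)=\sum_{j=0}^Lp_j(t),\qquad p_j(t)=\beta_jp_j(t-1)+v(t).
\]
Its steady-state gain is $g$. Hence, with the scaled residual
\begin{equation}\label{res}
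v(t)=\frac{c-Ku(t)}{\gamma g}\qquad(t\ge0),
\end{equation}
the steady state of $u=Yv$ solves \eqref{shift}. That iteration is implicit and uses all of $K$ at every time, so we replace it by a cheaper one.

Let $P_l$ replace a signal, on each block of level $l$, by its least-squares fit with an affine function of $t$. Let $(D_lv)(t)=v(t-h_l)$, and define
\[
\Psi_l=(2D_l-D_l^2)P_lYP_l .
\]
This operator predicts $Yv$ on a block from the blocks that are already complete. Guided by the first identity in \eqref{tele}, we define the method by \eqref{res} and
\begin{equation}\label{method}
u=\sum_{l=0}^Lu_l,\qquad u_l=\Delta_l\Psi_lv\quad(l<L),\qquad u_L=W_LYv .
\end{equation}

The signal $u_l$ is supported on $\I_l$ and is affine on each block of level $l$. Therefore, on the coordinates $\I_l$,
\begin{equation}\label{local}
\gamma g\,P_lv=c-\sum_{j\le l}K_ju_j-K_lP_l\sum_{j>l}u_j .
\end{equation}
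This identity is exact. It lets level $l$ obtain what it needs from products with $K_l$ performed once per block. Only the last level is implicit: on $\I_L$,
\begin{equation}\label{top}
\Big(W_L^{-1}+\frac{L+1}{\gamma g}K_L\Big)u_L(t)
=\frac{L+1}{\gamma g}\Big(c-\sum_{j<L}K_ju_j(t)\Big)+\sum_{j=0}^L\beta_jp_j(t-1).
\end{equation}
The matrix on the left is the sum of a positive diagonal matrix and a skew-symmetric one, so it is invertible.

\begin{algorithm}[htbp]
\caption{Multirate extended iteration for \eqref{shift}}\label{alg1}
\textbf{Input:} $K$, $\gamma$, $c$ and a hierarchy. Invert the matrix in \eqref{top}, and set $t=0$.
\begin{enumerate}
\item[1:] For each $l<L$ whose block begins at $t$, set $u_l=\Delta_l(2D_l-D_l^2)y_l$ on this block and compute $K_lu_l$.
\item[2:] Obtain $u_L(t)$ from \eqref{top}, and update the buffers $p_j$ on $\I_L$.
\item[3:] For each $l<L$ whose block ends at $t$, in decreasing order of $l$, compute $P_lv$ by \eqref{local} and then $y_l=P_lYP_lv$, on this block and on the coordinates $\I_l$.
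\item[4:] Increase $t$ by one and return to Step 1, unless the prescribed number of epochs is complete.
\end{enumerate}
\textbf{Output:} the last value of $u=\sum_lu_l$.
\end{algorithm}

\begin{lemma}\label{lem:cost}
Let $N\ge L+1$, and let $\mathrm{mv}_l$ be the cost of one product with $K_l$. After $O(|\I_L|^\omega+NH)$ initial operations, an epoch of Algorithm \ref{alg1} costs
\[
O\Big(\sum_{l<L}2^l\,\mathrm{mv}_l+N\sum_{l\le L}2^l(|\I_l|+1)+2^L|\I_L|^2\Big).
\]
The memory is $O(N^2d+|\I_L|^2)$.
\end{lemma}

\begin{proof}
An affine signal on a block is stored as two vectors, so Step 1 takes two products with $K_l$.

In Step 3, the projection of $w=\sum_{j>l}u_j$ is determined by the moments $\sum_tw(t)$ and $\sum_ttw(t)$ over the block. These are sums of moments over its two halves, which level $l+1$ supplies. Hence \eqref{local} takes two more products and $O(N|\I_l|)$ other operations.

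Each level keeps its own $L+1$ buffers. For an affine input, the final value of a buffer on a block and its two moments are linear combinations of its initial value and the two input coefficients. The scalars in these combinations depend only on $h_l$ and $\beta_j$ and are computed once. Thus $y_l$ costs $O(N|\I_l|)$ per block. Step 2 costs $O(|\I_L|^2+N|\I_L|)$.
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:conv}
Suppose that Assumption \ref{ass} holds, and let $u^*=(\gamma I+K)^{-1}c$. Then the iterates of Algorithm \ref{alg1} satisfy
\[
\|u(t)-u^*\|_2\le CH^4e^{-t/(4H)}\|u^*\|_2\qquad(t\ge0).
\]
In particular, $O(L+\log(2/\eta))$ epochs give relative error $\eta$ for every $c$.
\end{theorem}

\begin{remark}
The factor $e^{-1/4}$ per epoch depends neither on $A$ nor on the number of levels. A recursive solver has to finish each inner problem to a prescribed accuracy, which costs an extra factor on every level. Here level $l+1$ takes exactly two steps per step of level $l$.
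\end{remark}

\section{The multirate method with adaptive sampling}\label{s4}

Fix $0<\gamma\le\|A\|_F$ and an integer $q\ge1$. With a sufficiently large absolute constant $C_1$, put
\[
N=\Big\lceil\log_2\frac{8d^2\|A\|_F}{\gamma}\Big\rceil,\qquad \delta=c_0N^{-9},\qquad \tau=\frac{\delta^2}{C_1N},\qquad \Lambda=\frac{4000N^4}{\tau}.
\]

\subsection{Updating the weights}
Suppose that $W_0,\dots,W_l$ have been chosen for a shift $\gamma'\ge\gamma$. Write $\gamma_l=2^l\gamma'$, and define $G_l$ with the shift $\gamma'$. The importance of index $i$ is the $i$th diagonal entry of
\begin{equation}\label{score}
R_l=W_l^{1/2}KG_l^{-1}K^\top W_l^{1/2}=W_l^{1/2}(I-\gamma_l^2F_l^{-1})W_l^{1/2},\qquad F_l=K\Wb_lK^\top+\gamma_l^2I .
\end{equation}
The second expression is the Woodbury identity. Important indices are protected, and about half of the others are discarded.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
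\centerline{\textbf{Stage I}}
1: Draw $\lceil C_1N\tau^{-2}\rceil$ independent uniform vectors $\xi\in\{\pm1\}^d$, and compute each $R_l\xi$ with Euclidean error at most $\tau/8$.

2: Let $\mathcal P_l$ consist of those $i\in\I_l$ for which the average of the computed values $\xi_i(R_l\xi)_i$ is at least $\tau/2$.

3: For $i\in\mathcal P_l$, set $w_{l+1,i}=w_{l,i}$. For every other $i$, set $w_{l+1,i}$ to $0$ or $2w_{l,i}$ according to an independent fair coin.}}
\end{center}

\subsection{Computing the scores}
Step 1 requires solving systems with $F_l$. We use Richardson's iteration with step-size $1/(3N)$ and preconditioner
\begin{equation}\label{prec}
Z_l=(K^\top K+4\gamma_l^2I)^{-1}=\frac1{4\gamma_l}\big[(2\gamma_lI+K)^{-1}+(2\gamma_lI-K)^{-1}\big].
\end{equation}
The two inverses are applied by Algorithm \ref{alg1} with the larger shift $2\gamma_l$. If $2\gamma_l>\|A\|_F$, we take $Z_l=I/(8\gamma_l^2)$ instead. The hierarchies can therefore be built in order of decreasing shift.

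\begin{algorithm}[htbp]
\caption{Multirate stochastic extended method with adaptive sampling}\label{alg2}
\textbf{Input:} $A$, $b$, $\gamma$, $q$ and $\varepsilon\in(0,1)$. Set $J=\lfloor\log_2(\|A\|_F/\gamma)\rfloor$, $\bar k=\lceil\log_2(2/\varepsilon)\rceil$, $\eta=\varepsilon\gamma^2/(4\bar k\|A\|_F^2)$ and $x^0=0$.
\begin{enumerate}
\item[1:] For $j=J,J-1,\dots,0$, build and store a hierarchy for $\gamma'=2^j\gamma$. Start from $W_0=I$ and apply Stage I until $|\I_l|\le3\Lambda q$ or $l=N-1$.
\item[2:] For $k=0,\dots,\bar k-1$, put $c=(0,A^\top(b-Ax^k)/\gamma)$. Run Algorithm \ref{alg1} until an epoch ends with $\|c-(\gamma I+K)u\|_2\le\eta\|c\|_2$. Write $u=(z,y)$ and set $x^{k+1}=x^k+y$.
\end{enumerate}
\textbf{Output:} $x^{\bar k}$.
\end{algorithm}

\subsection{Convergence analysis}
The following theorem is the main result.

\begin{theorem}\label{thm:main}
Let $A\ne0$ have at most $s\le n$ nonzero entries in each row. Let $0<\gamma\le\sigma_r$ and $1\le q\le s$. With probability at least $9/10$, simultaneously for all $b$, Algorithm \ref{alg2} returns $x$ with
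\[
\|x-A^\dagger b\|_2\le\varepsilon\|A^\dagger b\|_2
\]
using $\tO(m+n+q^2)$ memory and
\begin{equation}\label{work}
\tO\Big(\nnz(A)+(m+n)q+q^\omega+\max_{q<k\le r}k\min\{k,s\}\frac{\sigma_k}{\gamma}\Big)
\end{equation}
operations. An empty maximum is zero.
\end{theorem}

\begin{corollary}\label{cor}
Let $\sigma_r/2\le\gamma\le\sigma_r$. For suitable $q$, Algorithm \ref{alg2} achieves each of the following.
\begin{enumerate}
\item[(i)] Memory $\tO(m+n)$ and work $\tO(\nnz(A)+m+n+s\|A\|_*/\sigma_r)$.
\item[(ii)] Memory $\tO(m+n)$ and work $\tO(mn+\max_{k>\sqrt{m+n}}k^2\sigma_k/\sigma_r)$.
\item[(iii)] Work $\tO(mn+\max_k\min\{k^\omega,k^2\sigma_k/\sigma_r\})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $q=1$ and use $k\sigma_k\le\|A\|_*$. For (ii), take $s=n$ and $q=\min\{m,n,\lfloor\sqrt{m+n}\rfloor\}$. For (iii), take $s=n$ and the largest $q\le r$ with $q^\omega\le q^2\sigma_q/\sigma_r$.
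\end{proof}

\begin{remark}[Unknown $\sigma_r$]\label{rem:free}
The shift is the only spectral input, and it can be found by search. In phase $i=1,2,\dots$, start from zero and run Algorithm \ref{alg2} successively with $\gamma=2^{-j}\|A\|_F$, $0\le j\le i$. Use accuracy $\varepsilon/(i+1)$, start each run from the current iterate, and abandon any run that exceeds $2^i$ operations or the memory bound.

The residual test certifies every completed run. By Step 4 of the proof of Theorem \ref{thm:main}, a phase ends with relative error at most $\varepsilon$ as soon as one completed run has $\gamma\le\sigma_r$. This costs only further logarithmic factors. As with REK, the method does not itself certify that this point has been reached.
\end{remark}

The same iteration applies when only the Gram matrix $AA^\top$ is available.

\begin{theorem}\label{thm:psd}
Let $M\in\R^{n\times n}$ be positive semidefinite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and at most $s\le n$ nonzero entries per row. Let $0<\lambda\le\tr M$ and $1\le q\le s$. With probability at least $9/10$, one can compute $(M+\lambda I)^{-1}b$ to relative error $\varepsilon$ using $\tO(n+q^2)$ memory and
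\[
\tO\Big(\nnz(M)+nq+q^\omega+\max_{k>q}k\min\{k,s\}\sqrt{\lambda_k/\lambda}\Big)
\]
operations. Here $\tO$ hides powers of $\log(2n\tr M/(\lambda\varepsilon))$.
\end{theorem}

For example, kernel ridge regression takes $\tO(n^2)$ kernel evaluations and operations and $\tO(n)$ memory whenever $\lambda_k\le\lambda(n/k)^4$ for $k>\sqrt n$. This condition allows an effective dimension proportional to $n$.

\section{Comparison with existing methods}\label{s5}

\subsection{Methods with linear memory}
Since
\[
\|A\|_*\le\min\Big\{\sum_i\|A_{i,:}\|_2,\ \sqrt r\,\|A\|_F,\ \|A\|_F^2/\sigma_r\Big\},
\]
the spectral term in Corollary \ref{cor}(i) is already no larger than those of REK and of the accelerated methods \cite{LeeS,LW,AQRY,Aga}. Theorem \ref{thm:main} gains more, because it charges $k$ rather than $s$ operations per row for the $k$ largest singular values.

Table \ref{tab} illustrates this for the decay $\sigma_k=(n/k)^2$, which is typical of an integral operator of order two. The LSQR entry uses the exact-arithmetic iteration bound $\tO(\min_k(k+\sigma_{k+1}/\sigma_n))$ \cite{AL}.

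\begin{table}[htbp]
\caption{Upper bounds for a dense $n\times n$ system with $\sigma_k=(n/k)^2$, omitting logarithmic factors.}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Method & Work & Memory\\
\hline
REK and its adaptive variants \cite{ZF,ZHSX} & $n^5$ & $n$\\
Accelerated Kaczmarz \cite{LeeS,LW} & $n^{7/2}$ & $n$\\
LSQR \cite{PS} & $n^{8/3}$ & $n$\\
Recursive preconditioning \cite{DS} & $n^{2+o(1)}$ & $n^2$\\
Algorithm \ref{alg2} & $n^2$ & $n$\\
\hline
\end{tabular}
\end{table}

\subsection{Methods with unrestricted memory}
Let $A$ be square and nonsingular, and let $1\le q\le n/2$. For $k>2q$ and $p\ge1/2$ we have $(k/2)\sigma_k^p\le\sum_{i>q}\sigma_i^p$, and hence $k^2\sigma_k/\sigma_n\le4n^2\bar\kappa_{q,p}$. Theorem \ref{thm:main}, applied with $2q$, therefore gives the bound $\tO(n^2\bar\kappa_{q,p}+q^\omega)$ of \cite{DS}, now including $p=1/2$. For dense matrices the gain in time is subpolynomial, while the memory drops from quadratic to $\tO(n+q^2)$.

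There is a natural obstacle to improving Corollary \ref{cor}(iii). Fix $\sigma_1\ge\dots\ge\sigma_n>0$, and consider the matrices whose $k$th singular value lies in $[\sigma_n,\sigma_k]$ for all $k$. This class contains $B\oplus\sigma_nI$ for every $k\times k$ matrix $B$ with singular values in $[\sigma_n,\sigma_k]$. A polynomially better bound on the class would therefore beat both the Krylov bound and the direct bound for general dense systems of a given order and condition number. This is a reduction and not an unconditional lower bound. Lower bounds in the matrix--vector model are proved in \cite{DEM}.

\section{Concluding remarks}\label{s6}

An extended method can match the fastest known spectrum-dependent solvers while storing only polylogarithmically many vectors. It does so by using row and column samples together and by giving each sample size its own clock.

The results are asymptotic and assume exact arithmetic. The powers of the logarithms are large, we have not tried to optimize them, and we make no claim about practical speed. A version with moderate constants, a rounding error analysis, and an adaptive choice of the momentum parameters in the manner of \cite{ZHSX} remain open.

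\section{Appendix. Proof of the main results}

\subsection{Proof of Theorem \ref{thm:conv}}

In this subsection $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell^2(\mathbb Z)$, for scalar or vector signals, and $\|\cdot\|$ also denotes the induced operator norm. Operators in time act on each coordinate separately, so they commute with constant matrices. We use the Fourier transform $\sum_tv(t)e^{-\mathrm it\theta}$, $|\theta|\le\pi$, and identify a function of $\theta$ with the corresponding multiplier. Put
\[
\mu=|\theta|+1/H,\qquad \nu_l=h_l\mu,\qquad \varphi_l=\min\{\nu_l,1/\nu_l\}^{1/2}.
\]
The definitions give
\begin{equation}\label{phi}
h_l\varphi_l^2\le\mu^{-1},\qquad h_l^{-1}\varphi_l^2\le\mu,\qquad \varphi_l^2\varphi_j^2\le2^{-|j-l|}.
\end{equation}
To obtain an exponential rate, we conjugate with exponential weights. Let $a=1/(4H)$, and write $X^\pm=e^{\pm at}Xe^{\mp at}$ for an operator $X$.

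\begin{lemma}\label{lem:Y}
The operator $Y^+$ is a multiplier with
\[
\operatorname{Re}Y^+\ge\frac1{C\mu},\qquad |Y^+|\le\frac{CN}{\mu},\qquad |Y^+|\le4H .
\]
\end{lemma}

\begin{proof}
We have $Y^+=\sum_j(1-b_je^{-\mathrm i\theta})^{-1}$ with $b_j=e^a\beta_j$, and $1/(2h_j)\le1-b_j\le1/h_j$. The identity
\[
|1-b_je^{-\mathrm i\theta}|^2=(1-b_j)^2+4b_j\sin^2(\theta/2)
\]
shows that $|1-b_je^{-\mathrm i\theta}|$ is comparable to $1/h_j+|\theta|$ and is at least $1/(2h_j)$. This gives both upper bounds. The real part of the $j$th term is at least $(1-b_j)/|1-b_je^{-\mathrm i\theta}|^2>0$. For the lower bound, keep one term for which $1/h_j$ is comparable to $\mu$.
\end{proof}

The next lemma bounds the prediction error $E_l=Y-\Psi_l$. It shows that this error is concentrated near the frequency $1/h_l$.

\begin{lemma}\label{lem:E}
For $l<L$, we have $\|\varphi_l^{-1}E_l^+\varphi_l^{-1}\|\le CN^2h_l$.
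\end{lemma}

\begin{proof}
Drop the index $l$ and put $Q=I-P$. The operators $P^\pm$ and $Q^\pm$ are idempotent, with $(P^\pm)^*=P^\mp$ and $(Q^\pm)^*=Q^\mp$. Let $\nabla w(t)=w(t)-w(t-1)$, and define
\[
[w]^2=\|w\|^2+h^2\sum_{t\notin h\mathbb Z}|\nabla w(t)|^2 .
\]
This norm ignores jumps between blocks.

\emph{Step 1.} We claim that
\begin{equation}\label{three}
\|\nu^{1/2}w\|\le C\sqrt N\,[w],\qquad [P^\pm w]\le C\|w\|,\qquad [Q^\pm w]\le C\|\nu^2w\| .
\end{equation}

For $1\le k\le h$, the difference $w(t)-w(t-k)$ is a sum of at most $k$ increments inside blocks and at most one jump between blocks. The increments contribute at most $(k/h)[w]$ to its norm. Each jump occurs for $k$ values of $t$. Moreover, the maximum of $|w|^2$ on a block is at most $C/h$ times that block's contribution to $[w]^2$. Hence
\[
\|w-w(\cdot-k)\|^2\le C(k/h)[w]^2 .
\]
We also have the pointwise bound
\[
\nu\le2+C\sum_{k=1,2,4,\dots,h}(h/k)\,|1-e^{-\mathrm ik\theta}|^2 .
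\]
Indeed, $\nu\le2$ if $h|\theta|\le1$, and otherwise some $k$ in the sum satisfies $1\le k|\theta|\le\pi$. Plancherel's theorem gives the first estimate in \eqref{three}.

Since $ah\le1/4$, multiplication by $e^{\pm a(t-t_0)}$ on the block starting at $t_0$ changes both norms by at most a constant factor. The slope of an affine function on a block is at most $Ch^{-3/2}$ times its $\ell^2$ norm there. These two facts give the second estimate.

For the third, put $\tilde w=e^{\mp at}w$. On each block, subtract from $\tilde w$ the affine function that agrees with it at the first two points, and call the remainder $\zeta$. Summing twice shows that on this block $[\zeta]\le Ch^2\|\nabla^2\tilde w\|$. Since $Q\tilde w=\zeta-P\zeta$, the same bound holds for $[Q\tilde w]$. Restoring the weights and summing over blocks gives
\[
[Q^\pm w]\le Ch^2\|(\nabla^2)^\pm w\| .
\]
The multiplier $(\nabla^2)^\pm=(1-e^{\pm a-\mathrm i\theta})^2$ is bounded by $C\mu^2$, which proves the claim.

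\emph{Step 2.} Let $\chi$ be the indicator of $\{\nu\le1\}$, and let $\chi'=1-\chi$. We claim that
\begin{equation}\label{two}
\|\varphi^{-1}P^\pm\chi'\|\le C\sqrt N,\qquad \|\varphi^{-1}Q^\pm\nu^{-2}\|\le C\sqrt N .
\end{equation}
We have $\chi'\varphi^{-1}=\chi'\nu^{1/2}$. So both bounds follow from \eqref{three} when the operators are multiplied by $\chi'$ on the left.

For the remaining frequencies, use $\chi\varphi^{-1}\le\nu^{-2}$. By \eqref{three} and adjoints, $Q^\pm\nu^{-2}$ and $\nu^{-2}Q^\pm$ have norm at most $C$. The first bound now follows from $\chi P^\pm\chi'=-\chi Q^\pm\chi'$. The second follows from $\nu^{-2}Q^\pm\nu^{-2}=(\nu^{-2}Q^\pm)(Q^\pm\nu^{-2})$. Taking adjoints in \eqref{two} also bounds $\chi'P^\pm\varphi^{-1}$ and $\nu^{-2}Q^\pm\varphi^{-1}$.

\emph{Step 3.} We now omit the superscript $+$. The delay $D$ commutes with $P$ and $Y$. With $U=\chi(2D-D^2)Y$ and $U'=\chi'(2D-D^2)Y$, we have $\Psi=P(U+U')P$, and therefore
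\[
E=\chi'Y+\chi(I-D)^2Y-PU'P+QU+UQ-QUQ .
\]
Here $|D|\le C$ and $|1-D|=|1-e^{ah-\mathrm ih\theta}|\le C\nu$. Also $|Y|\le CNh/\nu$ by Lemma \ref{lem:Y}. Hence each of the multipliers
\[
\varphi^{-2}\chi'Y,\qquad \varphi^{-2}\chi(I-D)^2Y,\qquad U',\qquad \nu^2\varphi^{-1}U,\qquad \nu^4U
\]
is bounded by $CNh$. Multiply the formula for $E$ by $\varphi^{-1}$ on both sides, and apply \eqref{two} at each occurrence of $P$ or $Q$. Each of the six terms has norm at most $CN^2h$.
\end{proof}

By \eqref{tele}, the method \eqref{method} reads $u=\mathcal Yv$, where
\[
\mathcal Y=Y-\sum_{l<L}\Delta_lE_l .
\]
Put $B=K/(\gamma g)$. The following a priori estimate is the core of the proof.

\begin{lemma}\label{lem:energy}
Suppose that Assumption \ref{ass} holds. If $\alpha\in[0,1]$ and $e,f\in\ell^2$ satisfy $e+\alpha\mathcal Y^+Be=f$, then $\|e\|\le CH^2\|f\|$.
\end{lemma}

\begin{proof}
Let $\widetilde G_l=B^\top B+h_l^{-2}\Wb_l^{-1}$. Since $2^l/g\le1/h_l$, Assumption \ref{ass} and Lemma \ref{lem:upper} give
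\begin{equation}\label{scaled}
-\delta\widetilde G_l\preceq B^\top\Delta_lB\preceq\delta\widetilde G_l,\qquad B^\top W_lB\preceq B^\top B+\delta N\widetilde G_l .
\end{equation}
These inequalities and skew-symmetry are the only properties of $B$ that we use. They persist when $B$ is replaced by $\alpha B$, so we may take $\alpha=1$. We omit the superscript $+$ and set
\[
\mathcal D=\|\mu^{-1/2}Be\|^2,\qquad \mathcal R=\max_{l<L}h_l^{-1}\|\varphi_l\Wb_l^{-1/2}e\|^2,
\]
with $\mathcal R=0$ if $L=0$. By \eqref{phi} and \eqref{scaled}, for $l<L$,
\begin{equation}\label{level}
h_l\|\varphi_l\widetilde G_l^{1/2}e\|^2\le\mathcal D+\mathcal R,\qquad
h_l\|\varphi_lW_l^{1/2}Be\|^2\le2\mathcal D+\delta N\mathcal R .
\end{equation}

\emph{Bound on $\mathcal R$.} Write $e=f-YBe+\sum_{j<L}\Delta_jE_jBe$, and fix $l<L$. Since $\Wb_l\ge I$, \eqref{phi} and Lemma \ref{lem:Y} give
\[
h_l^{-1}\|\varphi_l\Wb_l^{-1/2}(f-YBe)\|^2\le2\|f\|^2+CN^2\mathcal D .
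\]
Next, $\Wb_l^{-1}\Delta_j^2\le\max\{1,2^{j-l}\}W_j$. Using also $\varphi_l^2\le2^{-|j-l|}\varphi_j^{-2}$ and Lemma \ref{lem:E}, we obtain
\begin{align*}
h_l^{-1}\|\varphi_l\Wb_l^{-1/2}\Delta_jE_jBe\|^2
&\le h_l^{-1}\max\{1,2^{j-l}\}\,2^{-|j-l|}\,\|\varphi_j^{-1}E_jW_j^{1/2}Be\|^2\\
&\le CN^4\Big[\frac{h_j}{h_l}\max\{1,2^{j-l}\}\,2^{-|j-l|}\Big]\,h_j\|\varphi_jW_j^{1/2}Be\|^2 .
\end{align*}
The bracket equals $1$ for $j\le l$ and $2^{l-j}$ for $j>l$. The triangle inequality and \eqref{level} yield
\[
\mathcal R\le C\|f\|^2+CN^6(\mathcal D+\delta N\mathcal R).
\]
For small $c_0$ the last term can be absorbed, and so
\begin{equation}\label{Rbound}
\mathcal R\le C\|f\|^2+CN^6\mathcal D .
\end{equation}

\emph{Bound on $\mathcal D$.} By skew-symmetry, $\langle Be,e\rangle=0$. Pairing the equation with $Be$ gives the energy identity
\[
\langle Be,YBe\rangle=\langle Be,f\rangle+\sum_{l<L}\langle e,B^\top\Delta_lB\,E_le\rangle .
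\]
The left side is at least $\mathcal D/C$ by Lemma \ref{lem:Y}. Since $\mu\le\pi+1$, we have $\|Be\|\le C\sqrt{\mathcal D}$.

By \eqref{scaled}, $B^\top\Delta_lB=\widetilde G_l^{1/2}X_l\widetilde G_l^{1/2}$ with $\|X_l\|_2\le\delta$. Lemma \ref{lem:E} and \eqref{level} therefore bound the $l$th term of the sum by $C\delta N^2(\mathcal D+\mathcal R)$. Together with \eqref{Rbound}, this gives
\[
\mathcal D\le C\sqrt{\mathcal D}\,\|f\|+C\delta N^9(\mathcal D+\|f\|^2).
\]
As $\delta N^9=c_0$ is small, $\mathcal D\le C\|f\|^2$, and thus $\|Be\|\le C\|f\|$.

Finally, $\|\mathcal Y\|\le C\sum_l2^l\|Y\|\le CH^2$ by \eqref{tele} and Lemma \ref{lem:Y}. The claim follows from $e=f-\mathcal YBe$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $\mathbf 1$ be the indicator of $\{t\ge0\}$, and put $e=u-\mathbf 1u^*$. Then $v=\mathbf 1u^*/g-Be$, so that
\begin{equation}\label{err}
e+\mathcal YBe=f,\qquad f=\frac1g\Big[\sum_{l<L}(\Psi_l\mathbf 1-g\mathbf 1)\Delta_l+(Y\mathbf 1-g\mathbf 1)W_L\Big]u^* .
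\end{equation}

For $t\ge0$ we have $(Y\mathbf 1)(t)-g=-\sum_jh_j\beta_j^{t+1}$, whose modulus is at most $ge^{-t/H}$. Since $P_l\mathbf 1=\mathbf 1$,
\[
\Psi_l\mathbf 1-g\mathbf 1=(2D_l-D_l^2)P_l(Y\mathbf 1-g\mathbf 1)-g(I-D_l)^2\mathbf 1 .
\]
The signal $(I-D_l)^2\mathbf 1$ is bounded by $1$ and vanishes outside $[0,2h_l)$. With $|\Delta_l|\le2^lI$ and $W_L\le HI$, we get $\|e^{at}f\|\le CH^{3/2}\|u^*\|_2$.

The operator $\mathcal Y^+B$ is bounded and preserves the space of $\ell^2$ signals that vanish for $t<0$. By Lemma \ref{lem:energy}, $I+\alpha\mathcal Y^+B$ is bounded below on this space, uniformly in $\alpha\in[0,1]$. The method of continuity \cite[Theorem 5.2]{GT} states that along such a segment of operators, one endpoint is onto if and only if the other is. Hence $I+\mathcal Y^+B$ is onto, and \eqref{err} has a solution $\tilde e$ that vanishes for $t<0$ and satisfies $\|e^{at}\tilde e\|\le CH^{7/2}\|u^*\|_2$.

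Equation \eqref{err} determines its solution uniquely, one time step after another. Indeed, each $\Psi_l$ uses only earlier times, and $I+(L+1)W_LB$ is invertible by the observation after \eqref{top}. Thus $\tilde e=e$, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Steps 1--3 use only $\gamma\le\|A\|_F$. There are at most $N$ hierarchies and at most $N^2$ applications of Stage I. Call an application \emph{successful} if it satisfies \eqref{adm} and all its diagonal estimates are within $\tau/4$ of the true values.

\emph{Step 1: Stage I succeeds.} Suppose that all earlier applications were successful. Theorem \ref{thm:conv} then applies to the completed hierarchies, including the one for the shift $2\gamma_l$ if $2\gamma_l\le\|A\|_F$.

Since $I\le\Wb_l\le\sum_{j\le l}W_j$ and $K^\top=-K$, Lemma \ref{lem:upper} gives
\[
K^\top K+\gamma_l^2I\preceq F_l\preceq3N(K^\top K+\gamma_l^2I).
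\]
For either choice of $Z_l$, the eigenvalues of $Z_lF_l$ lie in $[1/8,3N]$. Richardson's iteration therefore contracts by $1-1/(24N)$ in the $F_l$-norm.

A fixed number of epochs of Algorithm \ref{alg1} defines a linear map. So $O(N)$ epochs apply \eqref{prec} with operator norm error at most $1/(16\|F_l\|_2)$, which leaves a contraction factor of at most $1-1/(48N)$. Thus $O(N^2)$ Richardson steps compute $R_l\xi$ to the required accuracy. Stage I needs only polylogarithmically many epochs of a completed hierarchy, products with $K$, and vector operations.

By Lemma \ref{lem:upper}, $\|R_l\|_2\le2$. The variable $\xi_i(R_l\xi)_i-(R_l)_{ii}$ is a Rademacher sum whose squared coefficients add up to at most $4$. By Hoeffding's inequality and $d\le2^N$, for large $C_1$ all the diagonal estimates are within $\tau/4$, except with probability $1/(80N^2)$. In that case
\begin{equation}\label{protect}
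(R_l)_{ii}\le\tau\quad(i\notin\mathcal P_l),\qquad |\mathcal P_l|\le4\tau^{-1}\tr R_l .
\end{equation}

Let $X_i=w_{l,i}G_l^{-1/2}K_{i,:}^\top K_{i,:}G_l^{-1/2}$. Then $\|X_i\|_2=(R_l)_{ii}$ and $\sum_iX_i\preceq2I$. Also,
\[
G_l^{-1/2}K^\top\Delta_lKG_l^{-1/2}=\sum_{i\notin\mathcal P_l}\epsilon_iX_i
\]
with independent signs $\epsilon_i$. For symmetric matrices of order $d$, \cite[Theorem 4.1]{Tro} gives
\[
\mathbb P\Big(\Big\|\sum_i\epsilon_iX_i\Big\|_2\ge\delta\Big)\le2d\exp\Big(-\frac{\delta^2}{2\|\sum_iX_i^2\|_2}\Big).
\]
Here $\|\sum_{i\notin\mathcal P_l}X_i^2\|_2\le2\tau$, so this probability is at most $2de^{-C_1N/4}\le1/(80N^2)$. Hence all applications are successful with probability at least $39/40$.

\emph{Step 2: sizes of the samples.} For the analysis, continue every hierarchy up to level $N-1$. Use $\mathcal P_l=\emptyset$ after the hierarchy has stopped, after any unsuccessful application, and whenever the current estimates are inaccurate. This does not change the algorithm on the event of Step 1. Moreover, \eqref{protect} and Lemma \ref{lem:upper} now hold whenever $\mathcal P_l\neq\emptyset$.

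Fix a shift $\gamma'$. Put $\psi(x)=x\min\{x,s\}$ and $\Phi=\max_{q<k\le r}\psi(k)\sigma_k$, and define $\rho_l\ge0$ by $\psi(\rho_l)=\Phi/\gamma_l$. For $k>q$ with $k\ge\rho_l$, we have $\sigma_k/\gamma_l\le\psi(\rho_l)/\psi(k)\le\rho_l/k$. Therefore
\begin{equation}\label{effdim}
\sum_k\min\{1,\sigma_k^2/\gamma_l^2\}\le q+2\rho_l .
\end{equation}
The sequence $\rho_l$ is nonincreasing. If $\Phi>0$, then $\gamma_l\rho_l=\Phi/\min\{\rho_l,s\}$. It follows in all cases that $2^{j-l}\rho_j\le\rho_l$ for $j\le l$.

Let $X=W_l^{1/2}K\Wb_l^{1/2}$. When $\mathcal P_l\ne\emptyset$, we have $K^\top W_lK+\gamma_l^2\Wb_l^{-1}\preceq3G_l$, and hence
\[
\tr R_l\le3\sum_k\frac{\sigma_k(X)^2}{\sigma_k(X)^2+\gamma_l^2}.
\]
Split $K=K'+K''$, where $K'$ is formed as in \eqref{shift} from the part of the singular value decomposition of $A$ with $\sigma_k>\gamma_l$. By the Eckart--Young theorem, the last sum is at most
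\[
\operatorname{rank}K'+\gamma_l^{-2}\|W_l^{1/2}K''\Wb_l^{1/2}\|_F^2 .
\]
The coins are independent and fair, so $\E[w_{l,i}w_{j,i'}]=1$ for $i\ne i'$ and $j\le l$. Since $K''$ has zero diagonal and $\Wb_l\le\sum_{j\le l}W_j$, the expectation of the squared Frobenius norm above is at most $N\|K''\|_F^2$. With \eqref{protect} and \eqref{effdim}, we obtain
\[
\E|\mathcal P_l|\le48N\tau^{-1}(q+\rho_l).
\]

Write $\I_l=\mathcal U_l\cup\mathcal V_l$, where $\mathcal U_l$ contains the indices that have never been protected. These have weight $2^l$. An index in $\mathcal V_l$ that was last protected on level $j$ has survived $l-1-j$ later coin flips. Hence
\[
\E|\mathcal V_l|\le\sum_{j<l}2^{j+1-l}\,\E|\mathcal P_j|\le96N^2\tau^{-1}(q+\rho_l).
\]
Also $\E w_{l,i}=1$. By Markov's inequality, with probability at least $37/40$, the following hold on all levels of all hierarchies:
\begin{equation}\label{sizes}
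|\mathcal V_l|\le\Lambda(q+\rho_l),\qquad 2^l|\mathcal U_l|\le40N^2d,\qquad 2^l\nnz(K_{\mathcal U_l,:})\le80N^2\nnz(A).
\end{equation}
From now on we work on the intersection of this event with that of Step 1. It has probability at least $9/10$ and does not involve $b$.

\emph{Step 3: work and memory.} Let $L^*$ be the least integer with $2^{L^*}\ge\max\{d/q,\Phi/(\gamma'q^2)\}$. Since $\Phi\le d^2\|A\|_F$, we have $0\le L^*\le N-1$. As $q\le s$, we have $\psi(q)=q^2$, and so $\rho_{L^*}\le q$. By \eqref{sizes}, $|\I_{L^*}|\le3\Lambda q$. The hierarchy therefore stops at some $L\le L^*$, with
\begin{equation}\label{depth}
|\I_L|\le3\Lambda q,\qquad 2^Lq^2\le2(dq+\Phi/\gamma).
\end{equation}

A product with $K_l$ does not require storing this matrix. Entries with a row or column index in $\mathcal U_l$ are found by scanning the corresponding rows and columns of $A$. For the entries indexed by $\mathcal V_l\times\mathcal V_l$, we either scan the relevant rows of $A$ or look up the entries one by one, whichever is cheaper. Thus
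\[
\mathrm{mv}_l=\tO\big(|\I_l|+\nnz(K_{\mathcal U_l,:})+\psi(|\mathcal V_l|)\big).
\]
By \eqref{sizes} and \eqref{depth},
\[
2^l\psi(|\mathcal V_l|)\le4\Lambda^22^l\big(q^2+\psi(\rho_l)\big)=\tO(dq+\Phi/\gamma).
\]
Lemma \ref{lem:cost} now shows that an epoch costs $\tO(\nnz(A)+dq+\Phi/\gamma)$ and that the inversion costs $\tO(q^\omega)$.

By Step 1 and Theorem \ref{thm:conv}, Algorithm \ref{alg2} uses polylogarithmically many epochs in total. For the residual test, note that relative error $\eta\gamma/(\gamma+\|A\|_F)$ in $u$ is sufficient. This proves \eqref{work}. We store at most $N$ hierarchies and inverses, and the vectors $\xi$ are processed one at a time. The memory is therefore $\tO(d+q^2)$.

\emph{Step 4: the outer iteration.} Let $e^k=x^k-A^\dagger b$ and $\Gamma=\gamma^2(A^\top A+\gamma^2I)^{-1}$. Since $A^\top(b-Ax^k)=-A^\top Ae^k$, \eqref{prox} and the residual test give
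\[
e^{k+1}=\Gamma e^k+\zeta^k,\qquad \|\zeta^k\|_2\le\frac{\eta\|c\|_2}{\gamma}\le\frac{\varepsilon}{4\bar k}\|e^k\|_2 .
\]
As $\|\Gamma\|_2\le1$, we have $\|e^k\|_2\le e^{\varepsilon/4}\|e^0\|_2\le2\|e^0\|_2$ for all $k\le\bar k$. The matrix $\Gamma$ preserves $\operatorname{Range}(A^\top)$, which contains $e^0$, and it has norm at most $1/2$ there because $\gamma\le\sigma_r$. Hence
\[
\|e^{\bar k}\|_2\le\|\Gamma^{\bar k}e^0\|_2+\sum_{k<\bar k}\|\zeta^k\|_2\le\Big(2^{-\bar k}+\frac\varepsilon2\Big)\|e^0\|_2\le\varepsilon\|A^\dagger b\|_2 .
\]
Further steps with other shifts do not harm this estimate, provided that all the relative perturbations add up to at most $\varepsilon/4$. This is the form used in Remark \ref{rem:free}. \qed

\subsection{Proof of Theorem \ref{thm:psd}}

Take $A=M^{1/2}$, which is never formed, and $\gamma=\sqrt\lambda$. Then $\sigma_k=\sqrt{\lambda_k}$ and $\|A\|_F^2=\tr M$. For $c=(b/\gamma,0)$, the solution of \eqref{shift} has $z^*=(M+\lambda I)^{-1}b$ and $\|u^*\|_2\le(1+\|A\|_2/\gamma)\|z^*\|_2$.

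Use hierarchies in which the last $n$ indices have weight $1$ on every level. From now on, let $\I_l$, $\mathcal P_l$ and $W_l$ refer to the first $n$ indices only, and put $M_l=M_{\I_l,\I_l}$. Theorem \ref{thm:conv} still applies. Since each $\Delta_l$ vanishes on the last $n$ indices, \eqref{method} gives $y=YA^\top z/(\gamma g)$. The first block of the residual is therefore
\[
v_z=\frac{b}{\gamma^2g}-\frac{MYz}{(\gamma g)^2}\qquad(t\ge0).
\]
Let $z_j$ be the first block of $u_j$. On $\I_l$, the counterpart of \eqref{local} is
\[
P_lMYz=P_lYP_l\sum_{j\le l}M_jz_j+M_lP_l\sum_{j>l}P_jYP_jz_j,\qquad P_L=I .
\]
This holds because $P_jz_j=z_j$, and because $P_lP_j=P_l$ for $j>l$. The terms $P_lYP_l(\cdot)$ and $P_jYP_jz_j$ are evaluated with additional buffers on levels $l$ and $j$, and moments are passed between levels as in Lemma \ref{lem:cost}. The matrix to be inverted on the last level is $W_L^{-1}+(L+1)^2(\gamma g)^{-2}M_L$. Thus Lemma \ref{lem:cost} holds with $M_l$ in place of $K_l$, and $z$ is computed from entries of $M$ alone.

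Stage I needs only the leading block of $F_l$, which is $M+\gamma_l^2I$. It is preconditioned by the leading block $(M+4\gamma_l^2I)^{-1}$ of \eqref{prec}, which the iteration just described computes at the shift $2\gamma_l$. Steps 1--3 of the preceding proof now apply unchanged to the first $n$ indices, with the nonzero entries of $M$ counted in \eqref{sizes} and in $\mathrm{mv}_l$. One final run of Algorithm \ref{alg1} gives $z^*$ to relative error $\varepsilon$ within the stated work and memory. \qed

\end{document}
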